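# A Short Proof of the Stability Theorems for Infinitely Constrained Mathematical Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasibility region formed from the constraints $\bar g_\gamma(x)\le 0$ by unions and intersections of arbitrary size, and let $G$ be the function obtained by writing inf for union and sup for intersection. Greenberg and Pierskalla's reduction theorem compares the stability of this region under uniform perturbations with that of the single constraint $G(x)\le 0$. We derive all of its cases from one pair of inclusions. If the two regions have the same closure, upper semicontinuity of the two systems is equivalent. If, in addition, $G$ is negative somewhere, so is lower semicontinuity. No continuity or convexity is assumed. Their closure test for bounded regions and their compactness test follow in a few lines. The necessity half of the latter is false for general underlying sets, and we prove it for locally compact ones.

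**Key Words.** Stability, semi-infinite programming, disjunctive constraints, point-to-set maps, level sets.

## 1. Introduction

The data of a mathematical program are seldom exact, so one wants to know whether small errors in the constraints can move the feasibility region far. Greenberg and Pierskalla (Ref. 1) studied this question for the program

$$\text{P:}\qquad \text{maximize } f(x)\quad\text{over}\quad x\in\bigcup_{\lambda\in\Lambda}\ \bigcap_{\gamma\in\Gamma(\lambda)}\{x\in S\mid \bar g_\gamma(x)\le 0\},$$

where $S\subset E^n$ and all index sets may be infinite. Semi-infinite and disjunctive programs are special cases.

Their main result reduces the stability of such a system, under hypotheses recalled in Section 2, to that of one inequality. Its general form is Theorem 5.1 of Ref. 1, which is stated there without a written proof. The cases of a pure intersection and a pure union are proved by eight separate arguments, one for each choice of operation, type of semicontinuity, and direction of implication. Each argument converts a sequence of perturbations of one system into a sequence of perturbations of the other.

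The proof below needs no such conversion. One lemma places every perturbed region between two level sets of $G$. This turns each type of semicontinuity into a condition that mentions only those level sets and the closure of the unperturbed region. The single inequality $G\le0$ has the same level sets, so the reduction follows at once. The argument uses no sequences and no approximate minimizers, covers any depth of nesting, and needs weaker hypotheses.

Section 3 treats the general feasibility map, and Section 4 recovers the statements of Ref. 1. All proofs are in the Appendix and use only elementary topology.

## 2. Background and Notation

Fix $S\subset E^n$ and an index set $\Gamma$. A *system* is a family $g=\{g_\gamma\mid\gamma\in\Gamma\}$ of functions on $S$, and $\bar g$ is the unperturbed system. Inequalities between systems hold for every $\gamma$ and every $x$, and $g+t$ adds the real number $t$ to every member. Since a supremum or infimum of real functions may be infinite, we allow the values $\pm\infty$ and put

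$$\rho(g,\bar g)=\inf\{r\ge0\mid \bar g-r\le g\le\bar g+r\}.$$

If $\bar g$ is real-valued, this is the uniform distance of Ref. 1, and every system at finite distance from $\bar g$ is real-valued.

For a function $h$, write $\sigma(h)=\{x\in S\mid h(x)\le0\}$ and $\sigma^0(h)=\{x\in S\mid h(x)<0\}$. For $B\subset E^n$, let $\eta_\epsilon(B)$ be the union of the open balls of radius $\epsilon$ centered in $B$. Note that $\eta_\epsilon(B)=\eta_\epsilon(\operatorname{cl}B)$.

A *feasibility map* $\Phi$ and its *envelope* $G$ at $\bar g$ are built together by the following rules.

(a) For each $\gamma$, the map $\Phi(g)=\sigma(g_\gamma)$ is a feasibility map with envelope $\bar g_\gamma$.

(b) If $\{\Phi_\lambda\}$ is any family of feasibility maps with envelopes $G_\lambda$, then $\bigcup_\lambda\Phi_\lambda$ is a feasibility map with envelope $\inf_\lambda G_\lambda$, and $\bigcap_\lambda\Phi_\lambda$ is one with envelope $\sup_\lambda G_\lambda$.

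In particular, the intersection map $\sigma_i$, the union map $\sigma_u$, and the map $\sigma_{ui}$ of program P have envelopes

$$\bar g_{\sup}=\sup_\gamma\bar g_\gamma,\qquad \bar g_{\inf}=\inf_\gamma\bar g_\gamma,\qquad \bar g_{\inf\sup}=\inf_{\lambda\in\Lambda}\ \sup_{\gamma\in\Gamma(\lambda)}\bar g_\gamma .$$

Their *strict regions* $\sigma_i^0,\sigma_u^0,\sigma_{ui}^0$ are formed in the same way as the regions themselves, using the sets $\sigma^0(\bar g_\gamma)$.

We call $\Phi$ *usc* [*lsc*] at $\bar g$ if, for each $\epsilon>0$, there is a $\delta>0$ such that

$$\Phi(g)\subset\eta_\epsilon(\Phi(\bar g))\qquad[\,\Phi(\bar g)\subset\eta_\epsilon(\Phi(g))\,]$$

whenever $\rho(g,\bar g)<\delta$ and $\Phi(g)\ne\varnothing$. This is the $\epsilon$–$\delta$ form of the sequential definition in Ref. 1, and is now usually called Hausdorff semicontinuity.

Evans and Gould (Ref. 2) characterized these properties for finitely many continuous constraints with a compact feasibility region, under right-hand-side perturbations and, for lsc, strict feasibility. Ref. 3 extended their results to uniform perturbations. The statements of Ref. 1 that concern us are the following.

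(1) (Theorem 5.1.) If $\sigma^0(\bar g_{\inf\sup})=\sigma^0_{ui}\neq\varnothing$ and $\sigma(\bar g_{\inf\sup})=\sigma_{ui}(\bar g)$, then $\sigma_{ui}$ is usc [lsc] at $\bar g$ iff $\sigma$ is usc [lsc] at $\bar g_{\inf\sup}$. An extension to deeper nestings is indicated there.

(2) (Theorems 3.5 and 3.1.) The usc equivalence holds for $\sigma_i$ and $\bar g_{\sup}$. The lsc equivalence holds if $\sigma^0(\bar g_{\sup})\ne\varnothing$.

(3) (Theorems 4.2 and 4.1.) If $\sigma_u(\bar g)=\sigma(\bar g_{\inf})$, the usc equivalence holds for $\sigma_u$ and $\bar g_{\inf}$. The lsc equivalence holds if also $\sigma_u^0\ne\varnothing$.

(4) (Theorem 3.2.) If $\sigma^0(\bar g_{\sup})\neq\varnothing$ and $\sigma(\bar g_{\sup})$ is bounded, then $\sigma$ is lsc at $\bar g_{\sup}$ iff $\operatorname{cl}\sigma^0(\bar g_{\sup})=\operatorname{cl}\sigma(\bar g_{\sup})$.

(5) (Theorem 3.6.) If each $\bar g_\gamma$ is lower semicontinuous on $S$ and $\sigma(\bar g_{\sup})$ is compact, then $\sigma$ is usc at $\bar g_{\sup}$ iff $\sigma_i(\bar g-\delta)$ is compact for some $\delta>0$.

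We prove (1)–(4) in full and show that (5) needs a correction. We do not revisit the results of Ref. 1 that verify the closure condition in (4) for special classes of functions.

Our ingredients have precedents. The envelope and the use of constant shifts as test perturbations come from Ref. 1. Bracketing one perturbed level set between two unperturbed ones is standard in level-set estimation; see Molchanov (Ref. 4) and, for a related epigraphical estimate, Royset (Ref. 5, Proposition 2.3). The principle that an inf–sup formula gives a margin within which a logical condition keeps its truth value underlies the robust semantics of Fainekos and Pappas (Ref. 6), and Lemma 3.1 is a version of it. The two compactness arguments are of the kind used for Dini's theorem.

Later stability results treat infinite intersections (Dinh, Goberna, and López, Ref. 7) or the level sets of one lower semicontinuous function (Daniilidis and Pang, Ref. 8, Proposition 10). We know of no later proof of (1). What is offered here is the arrangement of these ideas into a single short argument.

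## 3. Feasibility Map

Let $\Phi$ be any feasibility map, with envelope $G$ at $\bar g$. Put

$$X=\Phi(\bar g),\qquad V(t)=\{x\in S\mid G(x)\le t\},\qquad W=\{x\in S\mid G(x)<0\}.$$

Unions and intersections enter the argument only through the following lemma.

**Lemma 3.1.** If $a\le b$ are real numbers and $\bar g-b\le g\le\bar g-a$, then

$$\{x\in S\mid G(x)<a\}\subset\Phi(g)\subset V(b).$$

Taking $a=b=0$ gives $W\subset X\subset V(0)$. The choice $a=-b$ controls every small perturbation, and the choice $a=b$ shows that constant shifts essentially attain those bounds. This gives two criteria in which no perturbation appears.

**Theorem 3.1.** (i) $\Phi$ is usc at $\bar g$ iff

$$\text{for each }\epsilon>0\text{ there is a }t>0\text{ with }V(t)\subset\eta_\epsilon(X).\tag{U}$$

(ii) If $W\ne\varnothing$, then $\Phi$ is lsc at $\bar g$ iff

$$\text{for each }\epsilon>0\text{ there is a }t>0\text{ with }X\subset\eta_\epsilon(V(-t)).\tag{L}$$

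These conditions depend only on $G$ and $\operatorname{cl}X$, and a single constraint is its own envelope. The main theorem is a direct consequence.

**Theorem 3.2.** Suppose that $\operatorname{cl}\Phi(\bar g)=\operatorname{cl}\sigma(G)$.

(i) $\Phi$ is usc at $\bar g$ iff $\sigma$ is usc at $G$.

(ii) If $\sigma^0(G)\ne\varnothing$, then $\Phi$ is lsc at $\bar g$ iff $\sigma$ is lsc at $G$.

The hypothesis on closures cannot be omitted. Take $S=[0,2]$ and the union of the constraints $\bar g_j(x)=\min\{x-1,1/j\}$, $j=1,2,\dots$. Then $X=[0,1]$ and $G(x)=\min\{x-1,0\}$, so $V(t)=[0,2]$ for $t\ge0$ and $V(-t)=[0,1-t]$ for $0<t\le1$. By Theorem 3.1, $\sigma_u$ is lsc but not usc at $\bar g$, while $\sigma$ is usc but not lsc at $G$.

For bounded regions, (L) becomes a closure condition.

**Theorem 3.3.** Suppose that $W\neq\varnothing$. If $\Phi$ is lsc at $\bar g$, then $\operatorname{cl}W=\operatorname{cl}X$. The converse holds if $X$ is bounded.

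Similarly, (U) leads to a compactness test.

**Theorem 3.4.** Suppose that $G$ is lower semicontinuous on $S$ and $\sigma(G)$ is compact. If $\sigma(G-\delta)$ is compact for some $\delta>0$, then $\sigma$ is usc at $G$. The converse holds if $S$ is locally compact, in particular if $S$ is closed or open in $E^n$.

## 4. Intersection and Union Maps

Statement (1), and its extension to deeper nestings, is contained in Theorem 3.2. Equality of the two regions has been relaxed to equality of their closures. Equality of the strict regions is not needed, and strict feasibility is needed only for lsc.

For the intersection map, $\sigma_i(\bar g)=\sigma(\bar g_{\sup})$ always holds, so Theorem 3.2 gives (2). For the union map, $\sigma_u^0=\sigma^0(\bar g_{\inf})$ always holds, so it gives (3). Theorem 3.3, applied to the single constraint $\bar g_{\sup}$, gives (4).

A supremum of lower semicontinuous functions is lower semicontinuous, and $\sigma_i(\bar g-\delta)=\sigma(\bar g_{\sup}-\delta)$. Hence, Theorem 3.4 gives the "if" half of (5) for every $S$, and the "only if" half for locally compact $S$.

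This restriction, which is absent from Ref. 1, is unavoidable. Suppose that $p\in S$ has no compact neighborhood in $S$; for example, let $S$ be the rationals and $p=0$. Take the single constraint $G(x)=\|x-p\|$. Then $\sigma(G)=\{p\}$ is compact, and (U) holds with $t=\epsilon/2$. However, for every $\delta>0$, the set $\sigma(G-\delta)$ is a neighborhood of $p$ in $S$ and so is not compact. Thus, (5) holds for all systems on $S$ exactly when $S$ is locally compact.

## 5. Appendix

**Proof of Lemma 3.1.** We use induction on the construction of $\Phi$. For rule (a), $\bar g_\gamma(x)<a$ implies $g_\gamma(x)<0$, and $g_\gamma(x)\le0$ implies $\bar g_\gamma(x)\le b$. For rule (b), the inclusions for the maps $\Phi_\lambda$ give

$$\{\inf G_\lambda<a\}=\bigcup\{G_\lambda<a\}\subset\bigcup\Phi_\lambda(g)\subset\bigcup\{G_\lambda\le b\}\subset\{\inf G_\lambda\le b\},$$

$$\{\sup G_\lambda<a\}\subset\bigcap\{G_\lambda<a\}\subset\bigcap\Phi_\lambda(g)\subset\bigcap\{G_\lambda\le b\}=\{\sup G_\lambda\le b\}.\qquad\square$$

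**Proof of Theorem 3.1.** We treat usc and lsc together.

*Sufficiency.* If $\rho(g,\bar g)<t$, then $\bar g-r\le g\le\bar g+r$ for some $r\in[0,t)$. Lemma 3.1 with $a=-r$ and $b=r$ gives

$$V(-t)\subset\Phi(g)\subset V(t).$$

Hence, (U) implies usc and (L) implies lsc, in both cases with $\delta=t$.

*Necessity.* Given $\epsilon$, take $\delta$ from the definition of usc or lsc, and let $0<t<\delta/2$. Lemma 3.1 with $a=b=2t$, and then with $a=b=-t$, gives

$$V(t)\subset\Phi(\bar g-2t),\qquad V(-2t)\subset\Phi(\bar g+t)\subset V(-t).$$

In the usc case, $\Phi(\bar g-2t)\subset\eta_\epsilon(X)$, trivially so if this region is empty, and (U) follows. In the lsc case, $W\ne\varnothing$ lets us take $t$ so small that $V(-2t)\ne\varnothing$. Then $\Phi(\bar g+t)\ne\varnothing$, so $X\subset\eta_\epsilon(\Phi(\bar g+t))\subset\eta_\epsilon(V(-t))$, which is (L). $\square$

**Proof of Theorem 3.2.** The system consisting of $G$ alone has envelope $G$ and region $\sigma(G)$. By Theorem 3.1, its criteria are (U) and (L) with $\sigma(G)$ in place of $X$. Both conditions are unchanged when $X$ is replaced by its closure. For (U), this holds because $\eta_\epsilon(X)=\eta_\epsilon(\operatorname{cl}X)$. For (L), it holds because $X\subset\eta_\epsilon(B)$ implies $\operatorname{cl}X\subset\eta_{2\epsilon}(B)$. Since $\operatorname{cl}X=\operatorname{cl}\sigma(G)$, the two systems have the same criteria. $\square$

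**Proof of Theorem 3.3.** *Necessity.* By (L), $X\subset\eta_\epsilon(W)$ for every $\epsilon>0$. Hence, $W\subset X\subset\operatorname{cl}W$.

*Sufficiency.* Fix $\epsilon>0$. As $t\downarrow0$, the open sets $\eta_\epsilon(V(-t))$ increase to $\eta_\epsilon(W)$, which contains the compact set $\operatorname{cl}W=\operatorname{cl}X$. One of them therefore contains $X$, which is (L). $\square$

**Proof of Theorem 3.4.** We apply Theorem 3.1 to the single constraint $G$, so that $X=V(0)$. Each $V(t)=\sigma(G-t)$ is closed in $S$.

*Sufficiency.* Fix $\epsilon>0$. For $0<t\le\delta$, the sets $V(t)\setminus\eta_\epsilon(X)$ are nested closed subsets of the compact set $V(\delta)$. Their intersection is $V(0)\setminus\eta_\epsilon(X)=\varnothing$. One of them is therefore empty, which is (U).

*Necessity.* Since $X$ is compact and $S$ is locally compact, there are a compact set $K\subset S$ and an $\epsilon>0$ with $S\cap\eta_\epsilon(X)\subset K$. By (U), some $V(t)$ with $t>0$ is a closed subset of $K$, and so is compact. $\square$
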